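# Learning Sparse Causal Models with Latent Confounders is Hard under Adjacency- and Orientation-Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under faithfulness, a causal model with latent variables and bounded node degree can be learned in polynomially many independence tests. This paper shows that the result does not extend to a weaker assumption that already makes the FCI algorithm sound and complete. The assumption is adjacency- and orientation-faithfulness in the sense of Ramsey, Zhang and Spirtes, with the latter imposed on discriminating paths as well. Under it, every algorithm needs $2^{\Omega(N)}$ tests on $N$ variables in the worst case, even to decide one adjacency at node degree 8 without selection bias. The hard distributions are strictly positive, and their variables are strings of $O(N)$ bits. If the oracle is given as a circuit, the problem is NP-hard under randomized reductions.

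## 1 Introduction

Constraint-based causal discovery infers structure from conditional independencies. Its guarantees are usually stated under faithfulness: every independence in the distribution is implied by the graph. The classical algorithms use much less. PC only requires that adjacent variables are never independent, and that separating sets classify unshielded triples correctly (Ramsey et al., 2006). FCI, which allows for latent variables, also requires the second condition on discriminating paths. We call these conditions *AO-faithfulness*.

FCI may take exponentially many tests on a sparse graph. Claassen, Mooij and Heskes (2013) showed that this can be avoided under faithfulness: their algorithm FCI+ needs $O(N^{2(k+2)})$ tests at node degree $k$. One might hope for an improved version that is still polynomial and needs only the assumptions of FCI.

We prove that there is none. The worst-case number of tests for fixed $k\ge 8$ is as follows, where the lower bound in the last entry is our result.

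| | faithfulness | AO-faithfulness |
|---|---|---|
| no latent variables | polynomial (PC) | polynomial (PC) |
| latent variables | polynomial (FCI+) | $2^{\Theta(N)}$ |

The bound places no restriction on adaptivity, randomization, or the size of conditioning sets. It uses variables with $O(N)$ bits each.

**Graphical causal models**

We use the terminology of Richardson and Spirtes (2002) for ancestral graphs, $m$-separation and maximal ancestral graphs (MAGs). The completed PAG represents the Markov equivalence class of a MAG (Zhang, 2008). All graphs below have only directed and bi-directed edges. Nodes joined by a bi-directed edge are *spouses*, and a *district* is a connected component of the bi-directed edges. Every node counts as its own ancestor.

A *mechanism* on an ancestral graph $\mathcal M$ puts an independent latent variable on each bi-directed edge. It generates each node as a random function of its parents and its incident latent variables. We need three standard facts (Richardson and Spirtes, 2002, §§3, 4, 6).

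- **(F1)** An ancestral graph is maximal iff no two nonadjacent nodes are joined by an *inducing path*: a path whose interior nodes are all colliders and ancestors of an endpoint.
- **(F2)** A mechanism on $\mathcal M$ is a causal DAG model whose $d$-separations among observed nodes are the $m$-separations of $\mathcal M$. If $\mathcal M$ is maximal, it is the MAG of this DAG.
- **(F3)** Restrict $\mathcal M$ to $An(\mathbf X\cup\mathbf Y\cup\mathbf Z)$, and turn each district of this subgraph, together with its parents, into an undirected clique. Then $\mathbf Z$ $m$-separates $\mathbf X$ and $\mathbf Y$ iff it separates them in the resulting graph.

**AO-LEARN**

An *orienting path* is a path $\langle X,Q_1,\dots,Q_r,W,Y\rangle$, $r\ge0$, in which $X$ and $Y$ are nonadjacent and each $Q_i$ is a collider and a parent of $Y$. For $r=0$ this is an unshielded triple, and for $r\geq1$ a discriminating path.

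**Definition 1.** A distribution is **AO-faithful** to a MAG $\mathcal M$ if it is Markov to $\mathcal M$ and:

- **(A)** adjacent nodes are dependent given every set of other nodes;
- **(O)** if $\langle X,\dots,W,Y\rangle$ is an orienting path and $X\perp\!\!\!\perp Y\mid\mathbf Z$, then $W\in\mathbf Z$ iff $W$ is a noncollider on the path.

A *test* asks an oracle whether $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$, for arbitrary disjoint sets of nodes. Its *scope* is $\mathbf X\cup\mathbf Y\cup\mathbf Z$. The task **AO-LEARN** is:

INSTANCE: An oracle for a distribution that is AO-faithful to an unknown MAG on $N$ nodes with degree $\le k$.
TASK: Return the completed PAG of that MAG.

## 2 Why earlier hardness results do not apply

Chickering et al. (2004) proved that finding a minimal Bayesian network is NP-hard, even with an oracle and bounded degree. As Claassen et al. (2013) explain, that difficulty arises from having to represent a confounded distribution by a DAG. It disappears when bi-directed edges are allowed.

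There are also unconditional lower bounds on the number of tests. Akbari et al. (2021) give one for MAGs that is exponential in the size of a district together with its parents. Zhang et al. (2024) and Franquesa Monés et al. (2026) give bounds for DAGs that are exponential in the size of an undirected clique of the essential graph. All of these concern faithful oracles, so by FCI+ their instances cannot be superpolynomially hard at fixed degree.

To our knowledge, no superpolynomial bound was known for AO-LEARN. Such a bound cannot come from a failure of identifiability, as we show next.

## 3 Causal discovery without full faithfulness

### 3.1 What FCI needs

FCI (Spirtes et al., 1999) runs the PC adjacency search and marks unshielded colliders. It then computes the Possible-D-SEP sets and searches their subsets for further independencies. Finally it orients the resulting skeleton. The following is a routine extension of the corresponding observation for PC.

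**Lemma 1.** FCI, with the orientation rules of Zhang (2008), solves AO-LEARN in $O(N^22^N)$ tests.

All proofs are in the Appendix.

### 3.2 What FCI+ needs

FCI+ avoids the search over subsets by assembling candidates from minimal separating sets found earlier. This relies on the rule that each member of a minimal separating set is an ancestor of one of the separated nodes. That rule can fail under AO-faithfulness (Example 2 below).

The failure of one rule does not give a lower bound. Conditions (A) and (O) make every true edge and unshielded collider visible. An algorithm might therefore start at the source nodes and remove false edges in causal order.

Our construction prevents this with three coupled copies of one structure. To refute a false edge in one copy, the algorithm must already know which edges are real in the next.

## 4 Hidden switches

We first show how two nonadjacent nodes can imitate a common cause. We then construct the graphs, and finally the distributions.

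### 4.1 Sharing a key

A *sign* is a variable with values $\pm1$.

**Lemma 2.** Let $\mathbf K$ be a set of nodes in an ancestral graph, split into a red and a blue part, each connected by bi-directed edges. Let $X,Y\in\mathbf K$ have different colors, and suppose every other node of $\mathbf K$ has a child in $\mathbf K$. Let $\mathbf S$ consist of the nodes of $\mathbf K\setminus\{X,Y\}$ with a child of the opposite color in $\mathbf K$. Then there is a mechanism in which:

1. the nodes of $\mathbf K\setminus\{X,Y\}$ output independent uniform signs;
2. both $X$ and $Y$ can compute the product $\kappa$ of the signs on $\mathbf S$.

We call these outputs *auxiliary signs*, and say that $X$ and $Y$ share a **key** $\kappa$ with **support** $\mathbf S$.

*In words*: to an observer who misses even one node of $\mathbf S$, the key looks like a latent common cause of $X$ and $Y$. The proof cancels random pads along a connected graph, an idea familiar from Chaum (1988).

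**Example 1.** A *ladder* has a red node $U_\ell$ and a blue node $V_\ell$ at each level $\ell=0,1,\dots$, with edges
$$U_{\ell-1}\leftrightarrow U_\ell,\qquad V_{\ell-1}\leftrightarrow V_\ell,\qquad U_{\ell-1}\to V_\ell,\qquad V_{\ell-1}\to U_\ell .$$
It repeats the $D$-sep link pattern of Claassen et al. (2013, §4.1). The two nodes at any level share a key whose support is the set of all earlier nodes.

### 4.2 The graphs

**Definition 2.** A **switch** $(a,b,c,d)$ consists of the edges
$$a\to c,\qquad a\leftrightarrow b\leftrightarrow c,\qquad b\to d,$$
and the *switch edge* $c\to d$, which is present iff the switch is *on*. The nodes $b$ and $c$ have no other edges, and $a$ and $d$ are nonadjacent.

Fix $m\geq1$, and put $n=4m$ and $L=n+1$.

*Trunks.* Take three ladders, called trunks and indexed by $j$ modulo 3, with levels $0,\dots,2n+1$. When describing trunk $j$, we write $U^*_\ell,V^*_\ell$ for the nodes at level $L+\ell$ of trunk $j+1$. Add the edges $U_\ell\leftrightarrow U_\ell^*$ and $V_\ell\leftrightarrow V^*_\ell$ for $0\le\ell\le n$.

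*Gadgets.* Trunk $j$ has gadgets $i=1,\dots,n$. Gadget $i$ has nine new nodes $A,B,C,D,E,F,A',B',C'$ and the edges below. Here $D^+$ is node $D$ in gadget $i$ of trunk $j+1$.

| type | edges |
|---|---|
| bi-directed, blue | $V_i^*\leftrightarrow E\leftrightarrow A\leftrightarrow B\leftrightarrow C$, $\quad V_{i-1}\leftrightarrow A'\leftrightarrow B'\leftrightarrow C'$ |
| bi-directed, red | $U_i^*\leftrightarrow F\leftrightarrow D\leftrightarrow U_{i-1}$, $\quad D\leftrightarrow D^+$ |
| directed | $U_i^*\to A$, $\ V_i^*\to A$, $\ A\to C$, $\ B\to D$, $\ E\to D$, $\ D\to A'$, $\ F\to A'$, $\ A'\to C'$, $\ B'\to U_i$ |

The nodes $D$ and $F$ are red, and the other seven are blue. The gadget contains two switches: the *inlet* $(A,B,C,D)$ and the *outlet* $(A',B',C',U_i)$. We call $C'$ its **marker**.

*Bridges.* Divide the gadgets of each trunk into $m$ consecutive blocks of four. Give the second and third gadget of each block an uncolored node $H$ with an edge $H\to A'$. Add the *bridge*
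$$F_{(1)}\leftrightarrow H_{(2)}\leftrightarrow H_{(3)}\leftrightarrow A'_{(4)},$$
where subscripts give the position of the gadget in its block. Every bi-directed edge outside the bridges joins nodes of the same color.

Call the graph so far $\mathcal M_\circ$. It has $N=162m+12$ nodes and contains no switch edges.

*The secret.* Let $w\in\{0,1\}^m$. In block $l$ of every trunk, declare the first two gadgets **active** if $w_l=0$, and the last two if $w_l=1$. The graph $\mathcal M_w$ is obtained from $\mathcal M_\circ$ by adding

- the outlet edge $C'\to U_i$ in each active gadget;
- the inlet edge $C\to D$ in each inactive gadget.

So an active marker feeds into its own trunk, while an inactive marker descends from the next trunk.

**Lemma 3.** Each $\mathcal M_w$ is a MAG with node degree at most 8.

**Lemma 4.** Let $(a,b,c,d)$ be a switch in a gadget of trunk $j$ that is off in $\mathcal M_w$. Then $a$ and $d$ share a key whose support $\mathbf S$ contains all active markers of trunk $j+1$. Moreover, $c$ and $d$ share a key with support $\mathbf S\cup\{b\}$.

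### 4.3 The distributions

Our distributions are products of independent *components*. The value of a node is the tuple of its values in all components. An independence holds in the product iff it holds in every component.

The first component is the **base**: a strictly positive binary mechanism on $\mathcal M_\circ$ whose independencies are exactly the $m$-separations of $\mathcal M_\circ$. It exists by (F2), since almost all parameters of a binary DAG model are faithful (Meek, 1995).

The other components carry dependence along single paths.

**Definition 3.** The **wire** of a path has a uniform latent sign on each of its bi-directed edges. The *inputs* of a node are its parents and latent signs on the path. A node on the path without inputs outputs a uniform sign. Any other node on the path outputs a sign with conditional mean $\prod_x (x/4)$, where $x$ ranges over its inputs.

To each switch $(a,b,c,d)$ we assign the wires of

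1. the path $a\to c\to d$;
2. every path with at most nine edges that starts with $c\to d$ and continues in $\mathcal M_\circ$.

Let $p^*$ be the product of the base and the wires of all switches. This reference distribution does not depend on $w$.

A switch that is off cannot carry its wires, but it can **imitate** them. Each imitation uses fresh keys from Lemma 4: a key $\kappa$ for $a,d$ and a key $\kappa'$ for $c,d$. Their auxiliary signs are part of the component.

1. For $a\to c\to d$, the nodes $a$, $c$, $d$ output signs with conditional means
$$\frac{\kappa}{2},\qquad \frac a4+\frac{\kappa'}2,\qquad \frac{\kappa}8+\frac{15\kappa'}{32}.$$
2. For a path starting with $c\to d$, node $c$ outputs a sign with conditional mean $\kappa'/2$. Node $d$ uses $\kappa'/2$ in place of the factor $c/4$. The rest of the wire is unchanged.

**Lemma 5.** A wire and its imitation give the same answer to every test whose scope does not contain $\mathbf S$.

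Let $p_w$ be obtained from $p^*$ by replacing each wire of a switch that is off in $\mathcal M_w$ by its imitation.

**Lemma 6.** The distribution $p_w$ is generated by a mechanism on $\mathcal M_w$, is strictly positive, and is AO-faithful to $\mathcal M_w$. Each variable has $O(N)$ bits.

## 5 Lower bounds for AO-LEARN

By Lemmas 4 and 5, an imitation can be detected only by a test that includes all active markers of some trunk. The obvious attack is to include every marker. The bridges defeat this attack: four markers of one block open a bridge, and the base then supplies a dependence that hides any difference.

**Definition 4.** A test **hits** $w$ if, for some trunk, its scope contains all markers of that trunk that are active under $w$, and does not contain all four markers of any block of that trunk.

For each trunk at most one $w$ meets this condition. A test therefore hits at most three secrets.

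**Lemma 7.** A test that does not hit $w$ has the same answer in $p_w$ as in $p^*$.

**Example 2.** In an active gadget, the parents of $U_i$ separate it from its ancestor $A'$:
$$A'\perp\!\!\!\perp U_i\mid\{C',B',V_{i-1}\}.$$
This test hits no secret, so the independence holds in every $p_w$. The separating set is minimal, because of the wire $A'\to C'\to U_i$ and the base paths through $B'$ and $V_{i-1}$. Yet in an inactive gadget, $C'$ is an ancestor of neither $A'$ nor $U_i$.

**Theorem 1.** Let $N=162m+12$ and choose $w\in\{0,1\}^m$ uniformly. Then $p_w$ is an instance of AO-LEARN with $k=8$. Consider any adaptive, randomized algorithm that makes at most $t$ tests.

1. For a certain fixed pair of nodes, it decides adjacency correctly with probability at most $\frac12+3t\,2^{-m}$.
2. With probability at least $1-3t\,2^{-m}-e^{-m/8}$, the skeleton it returns is wrong on at least $3m$ pairs.

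Adding isolated nodes extends this to all large $N$. With Lemma 1, the worst-case number of tests for AO-LEARN is $2^{\Theta(N)}$ for every fixed $k\geq8$.

The difficulty remains when the algorithm can inspect the oracle.

**Theorem 2.** Suppose AO-LEARN with $k=8$ can be solved in polynomial time when the oracle is given as a Boolean circuit. Then NP $=$ RP.

For circuits that describe faithful oracles, FCI+ solves the same task in polynomial time.

## 6 Discussion

Under AO-faithfulness a sparse PAG is identifiable, and the exponential cost of FCI is optimal up to the constant in the exponent. Any polynomial replacement, including FCI+, must fail on some strictly positive distributions on which FCI is exactly right. On these it makes linearly many errors in the skeleton. With latent confounders, therefore, faithfulness has a computational role in addition to its role in identification.

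The result has two limitations. First, the state spaces grow. Padding with isolated nodes gives a superpolynomial bound as soon as variables may have $\omega(\log N)$ bits, but we do not settle the binary or the Gaussian case.

Second, Raskutti and Uhler (2018) and Bernstein et al. (2020) use a stronger form of restricted faithfulness. It requires the ends of an orienting path to be dependent given *every* set that $m$-connects them. Our distributions violate this in Example 2. Whether that stronger assumption permits polynomial learning remains open.

## Appendix A. Proofs

**Lemma 1.** *(FCI under AO-faithfulness)*

*Proof.* By (A), no true edge is removed. Let $X,Y$ be nonadjacent in $\mathcal M$. By (F1) and (F3), they are $m$-separated by a set of nodes, each of which is reached from $X$ by a path whose interior nodes are colliders.

Consider three consecutive nodes on such a path after the PC search. Either they form a triangle, or they form an unshielded collider of $\mathcal M$, which is marked as such by (O). These are the conditions that define Possible-D-SEP. So the second search removes the edge between $X$ and $Y$ if it is still present, and the skeleton is correct.

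The orientation rules consult a separating set only to check whether it contains the node $W$ of an orienting path. By (O), they receive the same answers as under faithfulness, where they are sound and complete (Zhang, 2008). There are $O(N^22^N)$ distinct tests between pairs of nodes. □

**Lemma 2.** *(Keys)*

*Proof.* Choose a bi-directed spanning tree of each part, rooted at $X$ and $Y$ respectively. Put an independent uniform latent sign on each tree edge. Assign every node other than $X,Y$ to one of its children in $\mathbf K$, of the opposite color if possible. Each node computes the product of its latent signs and the outputs of the parents assigned to it. All nodes except $X,Y$ output this value.

Multiply these equations over the part containing $X$. Each latent sign occurs twice and cancels, as does each node assigned to a child within that part from inside it. What remains says that the value of $X$ is the product over $\mathbf S$. The same holds for $Y$.

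The map from the $|\mathbf K|-2$ latent signs to the $|\mathbf K|-2$ outputs is a group homomorphism. If all outputs are $+1$, then working from the leaves to the roots shows that all latent signs are $+1$. So the map is bijective, and the outputs are independent and uniform. □

**Lemma 3.** *($\mathcal M_w$ is a sparse MAG)*

*Proof.* Node $U_i$, $1\le i\le n$, has four ladder neighbors and at most the further neighbors $U_i^*$, $B'$, $C'$, and $D$ of gadget $i+1$. Node $D$ has at most the neighbors $B,C,E,F,A',U_{i-1}$ and two other $D$ nodes. All remaining nodes have degree at most 7.

The nodes $B,B',E,F,H$ have no parents. Following the directed edges gives three facts, stated for gadget $i$ of trunk $j$.

- **(D1)** The proper descendants of a node in trunk $j$ are of two kinds. The first are nodes of trunk $j$ at later levels, at least two levels later if the color is the same. The second are nodes $A,C$, or inactive $D,A',C'$, in gadgets of trunk $j-1$.
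- **(D2)** The proper descendants of $B,D,E,F,H,A',C'$ lie among $D,A',C'$ of the same gadget and, only if the gadget is active, the descendants of $U_i$. Of these seven nodes, only $B$ and $E$ are proper ancestors of that $D$. The only child of $B'$ is $U_i$.
- **(D3)** The ancestors of a gadget node outside its gadget lie in trunk $j+1$ at levels $\le L+i$, or in gadgets of trunk $j+1$. They include no inactive $D$.

Each gadget is acyclic, so (D1) excludes directed cycles. Every bi-directed edge has a parentless gadget node as one end, or joins two trunk nodes, or joins $D$ or $A'$ to level $i-1$, or joins two $D$ nodes that are both active or both inactive. In each case, (D1) and (D2) show that neither end descends from the other. So the graph is ancestral.

Suppose an inducing path $\langle X,X_1,\dots,Y_1,Y\rangle$ joins nonadjacent nodes. The arrowhead at $X_1$ means that $X_1\notin An(X)$, so $X_1$ is a proper ancestor of $Y$. Likewise, $Y_1$ is a proper ancestor of $X$ and $Y_1\notin An(Y)$. An edge $X\to X_1$ would give $Y_1\in An(Y)$. By this and symmetry, all edges of the path are bi-directed. Also, both endpoints have parents.

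*Step 1: the path has one color.* Otherwise it contains a node $H$. Such nodes are not endpoints and have exactly two spouses, so the path contains a whole bridge, say in trunk $j$. Two gadgets on this bridge are inactive. By (D2), each of them contains an endpoint of type $A'$ or $C'$. Let $X$ be one that is not in the fourth gadget of the block. Then $X_1$ is $V_{i-1}$ or $B'$, so $Y$ descends from $U_i$. This contradicts (D1), since $Y$ is in a gadget of trunk $j$.

*Step 2: no endpoint is in a gadget.* An active $D$ has only blue proper ancestors, so it is not an endpoint. An inactive $D$ or $F$ has only blue proper descendants, so it is neither $X_1$ nor $Y_1$.

Suppose $X$ is in gadget $i$ of trunk $j$. Let $\mathbf R$ consist of the nodes of trunk $j$ at levels $>i$ and their descendants. We claim that $Y\notin\mathbf R$, because no spouse of a node in $\mathbf R$ can be $Y_1$.

- The spouses of a trunk node in $\mathbf R$ lie in trunks $j$ and $j-1$, in trunk $j+1$ at levels $>L+i$, in gadgets of trunk $j$ other than $i$, or in gadgets of trunk $j-1$. By (D3), none is an ancestor of $X$.
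- The spouses of the other nodes of $\mathbf R$ lie in trunks $j$ and $j-1$ or in gadgets of trunk $j-1$, or they are inactive $D$ nodes. All of these are excluded as well.

On the other hand, $Y$ is a proper descendant of $X_1$ with the same color.

- If $X=D$, the gadget is inactive, so $X_1=U_{i-1}$ and $Y\in\mathbf R$.
- If $X\in\{A',C'\}$, then $X_1\in\{V_{i-1},B'\}$, so $Y\in\mathbf R$.
- If $X\in\{A,C\}$, then $X_1\in\{B,E\}$, so $Y\in\mathbf R\cup\{A',C'\}$. The previous case has excluded $A'$ and $C'$ as endpoints.

Each case gives a contradiction.

*Step 3: the endpoints are not both trunk nodes.* Write $\lambda$ for the level, and let $X$ be in trunk $j$. Applying (D1) and (D2) to the spouses of $X$ leaves three cases.

1. $X_1$ is in trunk $j$, or is $D$ or $A'$ of gadget $\lambda(X)+1$. Then $Y$ is in trunk $j$ and $\lambda(Y)>\lambda(X)$.
2. $X_1$ is in trunk $j+1$. Then so is $Y$, and $\lambda(Y)>\lambda(X)+L$.
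3. $X_1$ is in trunk $j-1$, or is $E$ or $F$ of its gadget $\lambda(X)-L$. Then $Y$ is in trunk $j-1$ and $\lambda(Y)\ge\lambda(X)-L$.

The same holds with $X$ and $Y$ exchanged. So either case 1 holds in both directions, or case 2 holds in one and case 3 in the other. Either way the inequalities are contradictory. By (F1), the graph is maximal. □

**Lemma 4.** *(Switches that are off have keys)*

*Proof.* Let the switch be in gadget $i$ of trunk $j$. Define the *core* $\mathbf K_0$ as the levels $0,\dots,L+i$ of trunk $j+1$, together with the nodes $D,A',B',C'$ of all active gadgets of that trunk. Both color classes of $\mathbf K_0$ are connected by bi-directed edges. Every node of $\mathbf K_0$ except $U_i^*,V_i^*$ has a child in $\mathbf K_0$. Below, gadget letters refer to gadget $i$ of trunk $j$.

If the switch is an inlet, the gadget is active, and so $D^+\in\mathbf K_0$. Take
$$\mathbf K=\mathbf K_0\cup\{A,D,E\}.$$
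The new nodes are attached by $V_i^*\leftrightarrow E\leftrightarrow A$ and $D^+\leftrightarrow D$. The required children are given by $U_i^*,V_i^*\to A$ and $E\to D$.

If the switch is an outlet, the gadget is inactive, and so $C\to D$ is present. Take
$$\mathbf K=\mathbf K_0\cup\{A,B,C,D,E,F,A',V_{i-1},U_i\}.$$
The new nodes are attached by
$$V_i^*\leftrightarrow E\leftrightarrow A\leftrightarrow B\leftrightarrow C,\quad V_{i-1}^*\leftrightarrow V_{i-1}\leftrightarrow A',\quad U_i^*\leftrightarrow F\leftrightarrow D,\quad U_i^*\leftrightarrow U_i. \tag{1}$$
The required children are given by $U_i^*,V_i^*\to A\to C$, by $B,C,E\to D$, by $D,F\to A'$, and by $V_{i-1}\to U_i$.

In both cases Lemma 2 applies to $a$ and $d$. The support $\mathbf S$ contains all of the core except $V_i^*$ and the core's $A'$ nodes. In particular, it contains the active markers of trunk $j+1$. Outside the core, it consists of $\{E\}$ for an inlet and $\{B,C,D,E,F,V_{i-1}\}$ for an outlet.

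For the pair $c,d$, use $\mathbf K\cup\{b,c\}$. Now $a$ has the child $c$ of its own color, and $b$ has the child $d$ of the opposite color. The support is therefore $\mathbf S\cup\{b\}$. □

**Lemma 5.** *(Imitations are exact)*

*Proof.* If the scope misses a node of $\mathbf S$, the two keys are uniform and independent of each other and of all auxiliary signs in the scope. Those auxiliary signs are then independent noise and do not affect the answer. It remains to compare the laws of the other signs when the keys are independent and uniform.

For the path $a\to c\to d$, odd moments vanish in both models by sign symmetry. The imitation has
$$\mathbb E[ac]=\tfrac14,\qquad \mathbb E[ad]=\tfrac1{16},\qquad \mathbb E[cd]=\tfrac1{64}+\tfrac{15}{64}=\tfrac14,$$
as does the wire. These moments determine the law.

For a path starting with $c\to d$, the sign $c$ is uniform and $\mathbb E[\kappa'/2\mid c]=c/4$. Any other input of $d$ is independent of $(c,\kappa')$. So averaging over $\kappa'$ recovers the wire. □

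**Lemma 6.** *($p_w$ is AO-faithful)*

*Proof.* Every component is a mechanism on $\mathcal M_w$, so their product is one too, and it is Markov to $\mathcal M_w$. The base is positive, the auxiliary signs are independent and uniform, and all other conditional means lie in $(-1,1)$. Hence $p_w$ is positive. There are $O(N)$ components, each with at most three signs per node.

Call a path *exposed* by $\mathbf Z$ if $\mathbf Z$ contains all its colliders and none of its noncolliders. We first show that the wire of an exposed path makes its ends dependent given $\mathbf Z$.

Cut the path at its colliders. Each piece has one source, which is a node or a latent sign. Flipping all signs in one piece, including its two end nodes, preserves the law. So a product over a nonempty proper subset of the path's ends and colliders has mean zero. The product over all of them has mean $\theta$, a power of $1/4$. Their joint law is thus proportional to $1+\theta\prod x$, which gives the dependence.

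Condition (A) follows from the base for edges of $\mathcal M_\circ$, and from the wire $c\to d$ for switch edges.

For (O), take an orienting path $\langle X,Q_1,\dots,Q_r,W,Y\rangle$ and a set $\mathbf Z$ that classifies $W$ wrongly. We must show that $X$ and $Y$ are dependent given $\mathbf Z$. If all $Q_i$ are in $\mathbf Z$, let $\pi$ be the path itself. Otherwise let $\pi=\langle X,Q_1,\dots,Q_i,Y\rangle$, where $Q_i$ is the first one outside $\mathbf Z$. Then $\pi$ is exposed, and it has at most nine edges by the degree bound. Only its penultimate node can be a noncollider. There are three cases.

*The path $\pi$ has no switch edge.* Then the base gives the dependence.

*It has a switch edge $c\to d$ with $c$ interior.* Then $c$ is the penultimate node and $c\notin\mathbf Z$. If $\pi$ has two edges, its ends are $a$ and $d$, because $b$ is adjacent to $d$. If $\pi$ is longer, the node before $c$ is a parent of $Y$. The last three nodes then form a triangle containing $c$ and $d$, so they are $b,c,d$ in this order. The node before $b$ is $a$. As $a$ is not adjacent to $d$, it must be $X$. In both situations the wire $a\to c\to d$ gives the dependence.

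*It has switch edges, each with its tail at an end of $\pi$.* There cannot be two of them. On a path with two edges they would share their head, which no two switches do. On a longer path, $Y$ cannot be the tail $c$: its only parent $a$ would then be adjacent to the penultimate node $d$. So $\pi$, read from one end, starts with a switch edge and continues in $\mathcal M_\circ$. This switch is on, so the wire of $\pi$ is a component of $p_w$. □

**Lemma 7.** *(Tests that do not hit reveal nothing)*

*Proof.* If the base is dependent on the test, then so are $p_w$ and $p^*$. Assume therefore that the test is an $m$-separation in $\mathcal M_\circ$. We show that every imitation gives the same answer as its wire.

Take a switch $(a,b,c,d)$ that is off, in gadget $i$ of trunk $j$, and let $\mathbf K_0$ and $\mathbf S$ be as in the proof of Lemma 4. By Lemma 5, we may assume that the scope contains $\mathbf S$. As the test does not hit $w$, the scope also contains all four markers of some block of trunk $j+1$.

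Let $\mathbf W$ be the set of ancestors of the scope in $\mathcal M_\circ$. From here on, districts and parents refer to $\mathcal M_\circ$ restricted to $\mathbf W$. This set contains $\mathbf K_0\setminus\{V_i^*\}$, since each $A'$ in the core is a parent of a marker in $\mathbf S$. It also contains the nodes $D,F,H,A'$ of the complete block. The bridge of that block thus joins the two colors, and $\mathbf K_0\setminus\{V_i^*\}$ lies in a single district $\Delta$. We claim:

- **(i)** if $a\in\mathbf W$, then $\mathbf S\cup\{a\}\subseteq\Delta$;
- **(ii)** if $b,c\in\mathbf W$, then $\mathbf S\cup\{b,c\}\subseteq\Delta$;
- **(iii)** if $d\in\mathbf W$, then $b\in\mathbf W$, $d\in\Delta$, and $\mathbf S\cup\{b\}\subseteq\Delta\cup Pa(\Delta)$.

For an inlet, $A\in\mathbf W$ implies $V_i^*\in\mathbf W$, and the path $V_{i-1}^*\leftrightarrow V_i^*\leftrightarrow E\leftrightarrow A$ gives (i). The edges $D\leftrightarrow D^+$ and $B,E\to D$ give (iii).

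For an outlet, $C\in\mathbf S$ implies $A,V_i^*\in\mathbf W$. The paths (1) then give $\mathbf S\subseteq\Delta$. Together with $B'\to U_i$, they also give (i) and (iii).

In both cases (ii) follows from (i), using $a\to c$ and $a\leftrightarrow b\leftrightarrow c$.

Now consider the marginal of the imitation on $\mathbf W$. The auxiliary signs are independent and uniform. Given these, the remaining signs are generated along edges of $\mathcal M_\circ$, apart from their use of the keys. If $b\notin\mathbf W$, then $d\notin\mathbf W$, and $\kappa'$ acts as private noise at $c$. By (i)–(iii), every other use of a key within $\mathbf W$ occurs at a node of $\Delta$, and that key is a function of the values on $\Delta\cup Pa(\Delta)$. Integrating out the latent signs therefore gives a product with one factor per district, depending only on that district and its parents.

The wire has the same form of factorization. By the proof of Lemma 5, it equals the imitation with the keys replaced by independent latent signs. If a key has two users in $\mathbf W$, one of them is $d$, and both lie in $\Delta$ by (i)–(iii). Otherwise the key is private noise.

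Both marginals thus factorize over cliques of the undirected graph in (F3). Factorization implies the global Markov property for that graph (Lauritzen, 1996). Hence the wire and the imitation both answer "independent". □

**Theorem 1.** *(Number of tests)*

*Proof.* The instances are valid by Lemmas 3 and 6. Fix the random choices of the algorithm and run it on $p^*$, stopping with an arbitrary output if it exceeds $t$ tests. This run does not depend on $w$, and its tests hit at most $3t$ secrets. For every other $w$, Lemma 7 shows by induction that the run on $p_w$ is identical.

The outlet edge in gadget 1 of trunk 0 is present iff $w_1=0$. The run on $p^*$ guesses this correctly with probability at most $1/2$, which proves the first claim.

Each bit $w_l$ controls 24 switch edges, and changing the bit toggles all of them. For the skeleton returned on $p^*$, one value of $w_l$ therefore causes at least 12 errors. By Hoeffding's inequality, at least $m/4$ bits take that value, except with probability at most $e^{-m/8}$. This proves the second claim. □

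**Theorem 2.** *(Circuit oracles)*

*Proof.* Tests can be answered in polynomial time for $p^*$, and also for $p_w$ when $w$ is known. The base requires an $m$-separation check, and each wire has constant size. In an imitation, the auxiliary signs of a key matter only through their products over the parts of its support in $\mathbf X$, in $\mathbf Y$, in $\mathbf Z$, and outside the scope. This again leaves a constant-size calculation with rational numbers.

Given a formula $\varphi$ on $m$ variables, construct the following circuit in polynomial time. On a test, it lists the at most three secrets that the test hits. If one of them, $w$, satisfies $\varphi$, it answers according to $p_w$. Otherwise it answers according to $p^*$.

If $\varphi$ has exactly one satisfying assignment $w$, then by Lemma 7 this circuit is exactly the oracle of $p_w$, and the skeleton of $\mathcal M_w$ reveals $w$. Run the assumed algorithm for its polynomial time bound, read off an assignment, and check it against $\varphi$. This distinguishes uniquely satisfiable formulas from unsatisfiable ones in polynomial time. By Valiant and Vazirani (1986), that implies NP $=$ RP. □
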